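# What Redundancy Buys: The Spectral Profile Governs Communication in Distributed Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Storing each data chunk on several workers can reduce the communication needed for non-convex training. We ask how much the best placement saves when different pairs of chunks interact with different strengths. The answer is the *spectral profile* $\lambda(q)$ of the interaction matrix, the smallest Dirichlet eigenvalue of a set of $q$ chunks. For translation-invariant interactions, $q$ chunks per worker suffice to find an $\epsilon$-stationary point in $O(\lambda(q)\Delta/\epsilon^2)$ rounds, plus a term independent of $\epsilon$. Here $\Delta$ is the initial optimality gap. Conversely, for every interaction matrix and every placement on $p$ workers, every protocol with polynomial-length messages needs $\Omega(\lambda(2q)\Delta/(\epsilon^2\log^4p))$ rounds, even with unlimited local computation. For cyclic replication on a ring, the optimal saving is $\Theta(q^2)$. Our algorithm solves its local problems globally, and something of this kind is necessary: on the ring, local gradient steps save only a factor $\Theta(q)$.

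## 1. Introduction

Gradient descent updates a model by

$$\mathbf x^{(t+1)}=\mathbf x^{(t)}-\tfrac1L\nabla F(\mathbf x^{(t)}).\tag{1}$$

For an $L$-smooth non-convex loss, it reaches $\|\nabla F\|\le\epsilon$ within $O(L\Delta/\epsilon^2)$ iterations. When the data is divided among $p$ workers, each iteration costs a round of communication.

Haddadpour et al. (2019) proposed to pay for fewer rounds with storage. In their Redundancy-Infused SGD (RI-SGD), each worker trains locally on $q$ of the $p$ chunks. Their residual error is proportional to $(1-q/p)\beta$, where $\beta$ bounds the interaction between any two chunks. In their Section 4.3 they give each pair of chunks its own constant $\beta_{j,i}$, and in their experiments they replicate chunks cyclically. This suggests a design problem which, to our knowledge, has not been studied:

> Given the interaction strengths and a budget of $q$ chunks per worker, which chunks should be stored together, and how many rounds does the best choice save?

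We study a block-structured version of the problem, in which interaction is measured by mixed second derivatives. Our contributions are as follows.

- In Section 3 we present RI-Prox, a redundancy-infused proximal method that applies to any placement. Its rate is set by the Dirichlet energy of a partition of unity. This quantity is familiar from linear domain decomposition, and we show that it remains valid without convexity.

- In Section 4 we prove a lower bound for all placements and all protocols. For translation-invariant interactions it matches the main term of RI-Prox, up to a factor of two in storage and a factor $\log^4p$ in rounds. We also show that gradient-based local training, including RI-SGD, cannot attain this rate.

- In Section 5 we evaluate the trade-off. The saving is $q^2$ on a ring, $q^{2/k}$ on a $k$-dimensional torus, and $q^s$ when interactions decay like $\mathrm{distance}^{-1-s}$ with $0<s<2$.

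## 2. Related work

Round lower bounds are known for convex problems (Arjevani & Shamir, 2015), for convex problems with randomly replicated samples (Lee et al., 2015), and for non-convex problems (Sun & Hong, 2018). These multi-round bounds restrict the operations that workers may perform. Ours restricts only the length of their messages. Under Hessian dissimilarity $\delta$, local solvers need $O(\delta\Delta/\epsilon^2)$ rounds (Jiang et al., 2024). We assume no similarity between chunks.

Overlap is a classical tool for sparse problems. Ghost zones let a worker reproduce a number of iterations proportional to the overlap (Demmel et al., 2008). Overlapping Schwarz methods have explicit rates under convexity (Tai & Xu, 2002; Shin et al., 2020); Ding et al. (2025) discuss the nonlinear setting. The algorithms closest to ours re-optimize random clusters of a graph for discrete objectives (Jung et al., 2009; Balliu et al., 2025). They do not treat stationarity of smooth functions or arbitrary placements.

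Several of our tools are borrowed. The spectral profile comes from the theory of Markov chains (Goel et al., 2006). Our cells use exponential clocks (Buchbinder et al., 2013; Miller et al., 2013), and our scores are weighted energy–dissipation functionals (Mielke & Ortiz, 2008). Lemma A.2 is a nonlinear relative of the IMS localization formula (Cycon et al., 1987), with a first-order cancellation reminiscent of Pfister (1981). The hard instances build on the gated chains of Carmon et al. (2020) and on pointer jumping (Nisan & Wigderson, 1993). Lemma B.1 combines the many-copy induction of Viola & Wigderson (2009) with the counting of simultaneous messages in Babai et al. (2003). Communication lower bounds for discrete local search were proved by Babichenko et al. (2019).

## 3. RI-Prox: Redundancy-Infused Proximal Method

The model $\mathbf x=(x_1,\dots,x_p)\in\mathbb R^d$ has $p$ blocks, and the loss $F$ is a sum of terms. Chunk $\mathcal D_v$ consists of the terms that involve $x_v$, so it determines the partial gradient $\nabla_vF$. Worker $j\in[p]$ stores the chunks in a set $S_j$ with $|S_j|\le q$. Every chunk is stored somewhere.

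A symmetric nonnegative matrix $(\beta_{uv})$ with zero diagonal bounds the interactions (Assumption 2 below). A basic example is

$$F(\mathbf x)=\sum_v f_v(x_v)+\frac12\sum_{u<v}\beta_{uv}\|x_u-x_v\|^2,\tag{2}$$

with arbitrary smooth non-convex $f_v$. This covers graph-regularized multi-task learning and, for constant $\beta_{uv}$, elastic averaging (Zhang et al., 2015).

For each $v$, choose a probability vector $\pi_v$ on the workers that store $\mathcal D_v$. Set

$$H_{uv}=\sum_j\Big(\sqrt{\pi_u(j)}-\sqrt{\pi_v(j)}\Big)^2,\qquad \Lambda=\frac12\max_v\sum_u\beta_{uv}H_{uv}.\tag{3}$$

We assume $\Lambda>0$. Any upper bound on $\Lambda$ may be used in its place.

**Cells.** In each round, shared randomness gives every worker a fresh unit-rate Poisson process on $(0,\infty)$. Block $v$ sees a point $\xi$ of worker $j$ at time $\xi/\pi_v(j)$. Let $T_{v,1}<T_{v,2}$ be the first two times seen by $v$. Let $o(v)$ be the worker that owns the first point, and let $U_v=1-T_{v,1}/T_{v,2}$. Given a margin $\eta$, worker $j$ receives the cell

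$$C_j=\{v:\ o(v)=j,\ U_v>\eta\}\subseteq S_j .$$

Put $b_v=\sum_u\beta_{uv}\mathbb 1\{u,v\text{ lie in two different cells}\}$. For $\mathbf y$ equal to the current model $\mathbf x$ outside the cells, define

$$\hat F(\mathbf y)=F(\mathbf x)+\sum_j\Big[F(\mathbf y_{C_j},\mathbf x_{-C_j})-F(\mathbf x)+\frac12\sum_{v\in C_j}b_v\|y_v-x_v\|^2\Big].\tag{4}$$

Worker $j$ can evaluate the $j$th bracket alone.

**Steps.** For a path $X$ on an interval $I$, with square-integrable derivative, define the score

$$\mathcal S_{w,\theta}(X)=-\int_Iw(s)\,\frac{d}{ds}F(X(s))\,ds-\theta\int_I\|\dot X(s)\|^2ds .$$

Let $\hat{\mathcal S}_{w,\theta}$ be the same expression with $\hat F$ in place of $F$. For $l\ge0$ set

$$K_l=\frac{8^{-l}}{38400\,\Lambda},\qquad \eta_l=\frac{2^{-l}}{10},\qquad \theta_l=2-2^{-l},$$

$$w_0\equiv1,\qquad w_{l+1}(s)=w_l(s)\Big(1-\eta_l\big(\tfrac32+\{s/K_l\}\big)\Big),$$

where $\{\cdot\}$ is the fractional part. Let $l^*$ be the first $l$ with $K_l\le1/L$. The *level-$l$ intervals* divide $[0,K_0]$ into pieces of length $K_l$. Inside each of them $w_l$ is continuous and nonincreasing, and $w_l\ge1-\frac52\sum_i\eta_i=\frac12$.

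For a level-$l$ interval $I$, the operation $\mathrm{Step}(I,\mathbf x)$ draws cells with margin $\eta_l$. It maximizes $\hat{\mathcal S}_{w_l,\theta_l}$ over paths on $I$ that start at $\mathbf x$ and move only blocks in cells, and it returns the endpoint. The maximization separates over workers, so a step costs one round.

---

**Algorithm 1** RI-Prox($R$)

**Offline phase:** Worker $j$ receives the chunks in $S_j$.

**Online phase:**

1. Set $\mathbf x=0$ and $I=[0,K_0]$. Draw $t$ uniformly from $\{0,\dots,R-1\}$.
2. Repeat $t$ times: $\mathbf x\leftarrow\mathrm{Step}(I,\mathbf x)$.
3. For $l=1,\dots,l^*$:
   - Split $I$ into consecutive level-$l$ intervals $I_1,\dots,I_8$, and draw $i$ uniformly from $[8]$.
   - For $i'=1,\dots,i-1$, set $\mathbf x\leftarrow\mathrm{Step}(I_{i'},\mathbf x)$.
   - Set $I\leftarrow I_i$.

**Output:** $\hat{\mathbf x}=\mathbf x$.

---

**Remarks on the algorithm.** At level zero the optimal path is straight, so line 2 is the proximal step $\min_{\mathbf y}\hat F(\mathbf y)+\|\mathbf y-\mathbf x\|^2/K_0$. Line 3 runs once. It turns a point from which the proximal step gains little into a point with a small gradient. The local problems are non-convex, and we make no claim that they can be solved efficiently.

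## 4. Convergence Analysis

We state the assumptions, then the upper and lower bounds. The proofs are in the appendices.

### 4.1. Assumptions

**Assumption 1** (Smoothness and bounded gap). *$F$ is $L$-smooth and $F(0)-\inf F\le\Delta$.*

**Assumption 2** (Pairwise interaction). *Whenever $x_v=y_v$,*

$$\|\nabla_vF(\mathbf x)-\nabla_vF(\mathbf y)\|\le\sum_u\beta_{uv}\|x_u-y_u\|.$$

Assumption 2 plays the role of Assumption 5 of Haddadpour et al. (2019). It is a different condition, since theirs bounds inner products of gradients. Define

$$\bar\beta=\max_v\sum_u\beta_{uv},\qquad\mathcal E(f)=\frac12\sum_{u,v}\beta_{uv}(f_u-f_v)^2,$$

$$\lambda(q)=\min\{\mathcal E(f):\ f\in\mathbb R^p,\ \|f\|=1,\ |\operatorname{supp}f|\le q\}.$$

The *ring* is the matrix on $\mathbb Z_p$ with $\beta_{uv}=\beta$ for $u=v\pm1$ and zero otherwise. The *cyclic placement* gives each worker $q$ consecutive chunks.

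### 4.2. Main results

Convex analyses split a good update among workers by multiplying it by a partition of unity. This fails here, because a fraction of a good update may increase a non-convex loss. We split in time instead. Each block follows a good path until a random moment and then freezes. All freezing times have the same distribution, so the first-order errors cancel. The remaining error is proportional to $\Lambda$.

**Theorem 4.1.** *Under Assumptions 1 and 2, for every placement, RI-Prox($R$) uses at most $R+7l^*$ rounds and satisfies*

$$\mathbb E\|\nabla F(\hat{\mathbf x})\|^2\le 2\cdot10^6\,\frac{\Lambda\Delta}{R}.$$

**Corollary 4.1.1.** *Suppose the chunks are indexed by an abelian group and $\beta_{uv}$ depends only on $u-v$. Then some placement with at most $q$ chunks per worker attains $\mathbb E\|\nabla F(\hat{\mathbf x})\|^2\le\epsilon^2$ in*

$$O\Big(\frac{\lambda(q)\Delta}{\epsilon^2}+\log\Big(2+\frac L{\lambda(q)}\Big)\Big)\quad\text{rounds.}$$

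Indeed, take a unit vector $f\ge0$, and set $S_j=j+\operatorname{supp}f$ and $\pi_v(j)=f_{v-j}^2$. Then (3) gives $\Lambda=\mathcal E(f)$. Since $\mathcal E(|f|)\le\mathcal E(f)$, a nonnegative $f$ attains $\lambda(q)$.

For the converse, fix any exponent $k_0$. In each round of a *protocol*, all workers simultaneously broadcast at most $d^{k_0}$ bits each. A message may be any function of the sender's chunks, earlier messages and shared coins. The output is a function of the messages and coins. A protocol is *$\epsilon$-accurate* if $\mathbb E\|\nabla F(\hat{\mathbf x})\|^2\le\epsilon^2$ for all block dimensions and all losses satisfying Assumptions 1 and 2. The placement is fixed before the loss is chosen.

**Theorem 4.2.** *There is a universal $c>0$ with the following property. Let $p\ge2$ and $L\ge3\bar\beta$. For every interaction matrix and every placement with at most $q$ chunks per worker, an $\epsilon$-accurate protocol with $R$ rounds satisfies*

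$$R+1\ge\frac{c\,\lambda(2q)\,\Delta}{\epsilon^2\log^4p}.$$

*For the ring with the cyclic placement and $4q\le p$, it satisfies $R+1\ge c\beta\Delta/(q^2\epsilon^2)$.*

**Remark 1.** RI-Prox fits this communication model. A maximizing path has nonnegative score, so $\int\|\dot X\|^2\le F(\mathbf x)-\inf F$. By induction on the rounds, all paths stay in a ball whose radius is independent of $d$. Adding a linear correction of size $\delta$ to a path therefore changes its score by $O(\delta)$, uniformly in $d$. Endpoints can thus be rounded to a grid of mesh $\delta/\sqrt d$, at an additive cost $O(\delta)$ in Theorem 4.1. With the other parameters fixed, a round uses $O(d\log d)$ bits.

### 4.3. Local gradient steps

A *gradient protocol* may send messages of any length. However, its workers access their stored terms only through values and gradients, at no more than $d^{k_0}$ adaptively chosen points in total. This includes RI-SGD with any fixed number of local updates, and its drift-corrected variants.

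**Theorem 4.3.** *On the ring, let $2q<p$ and $L\ge3\bar\beta$. For every placement with at most $q$ chunks per worker, an $\epsilon$-accurate gradient protocol satisfies $R+1\ge c\beta\Delta/(q\epsilon^2)$, for a universal $c>0$.*

This is tight when $L=O(\beta)$. Under the cyclic placement, a worker can reproduce $\lceil q/2\rceil$ iterations of (1) for its middle block in one round.

## 5. Examples

The table gives $\lambda(q)$ up to constants for $q\le p/2$, with $k$ and $s$ fixed.

| Interaction | $\lambda(q)$ | Placement |
|---|---|---|
| Ring | $\beta q^{-2}$ | cyclic |
| Nearest neighbors on $\mathbb Z_n^k$ | $\beta q^{-2/k}$ | translates of a cube |
| $\beta\,\mathrm{dist}(u,v)^{-1-s}$ on $\mathbb Z_p$, $0<s<2$ | $\beta q^{-s}$ | cyclic |
| $\beta_{uv}=\beta/p$ for all $u\ne v$ | $\beta(1-q/p)$ | cyclic |

In the first three rows, tent functions give the upper estimates. For the lower estimates, each squared Fourier coefficient of a unit vector with $q$ nonzero entries is at most $q/p$. At least half of its Fourier mass therefore lies outside the $\lfloor p/2q\rfloor$ lowest frequencies. The eigenvalue of $\mathcal E$ at frequency $\omega$ has order $\beta|\omega|^2$ in the first two rows and $\beta|\omega|^s$ in the third.

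The last row is exact for all $q$, since there $\mathcal E(f)=\beta\big(\|f\|^2-(\sum_vf_v)^2/p\big)$. It recovers the factor $1-q/p$ of Haddadpour et al. (2019). In every row, $\lambda(2q)$ and $\lambda(q)$ are comparable for $q\le p/4$.

## 6. Conclusion

For translation-invariant interactions, the spectral profile determines the exchange rate between storage and rounds, up to a factor of two in $q$ and a factor $\log^4p$. For cyclic replication on a ring, the main terms match up to a constant. There, exact local solves gain quadratically more from redundancy than local gradient steps do.

We have not determined the optimal logarithmic factor. Without translation invariance, Theorems 4.1 and 4.2 both hold but need not match. The instances behind Theorem 4.2 also have very large dimension, and the trade-off in moderate dimension remains open.

## A. Proof of Theorem 4.1

**Lemma A.1.** *Each $U_v$ is uniform on $[0,1]$. For each pair $u,v$ there is a random variable $D_{uv}$ such that:*

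- *$\mathbb ED_{uv}^2\le64H_{uv}$;*
- *$|U_u-U_v|\le D_{uv}$;*
- *$U_u\le D_{uv}$ whenever $o(u)\ne o(v)$.*

*Proof.* The times seen by $v$ form a unit-rate Poisson process, and the owners of its points are independent with law $\pi_v$. Hence $T_{v,1}/T_{v,2}$ is uniform.

Let $\varepsilon_j=|\pi_u(j)-\pi_v(j)|/\max\{\pi_u(j),\pi_v(j)\}$, with $0/0=0$. Let $\varepsilon$ be the largest $\varepsilon_j$ among the owners of the first two points of $u$ and of $v$. Then

$$\mathbb E\varepsilon^2\le2\sum_j(\pi_u(j)+\pi_v(j))\,\varepsilon_j^2\le16H_{uv}.$$

Take $D_{uv}=2\varepsilon$. The remaining claims are trivial if $\varepsilon=1$. Otherwise, each of these points is seen by $u$ and $v$ at times within a factor $1-\varepsilon$ of each other. So $T_{u,i}$ and $T_{v,i}$ are within that factor for $i=1,2$. The two ratios $T_{\cdot,1}/T_{\cdot,2}$ are then within a factor $(1-\varepsilon)^2$, which gives $|U_u-U_v|\le2\varepsilon$.

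If the owners differ, so do the first points. Then $T_{u,2}\le T_{v,1}/(1-\varepsilon)\le T_{u,1}/(1-\varepsilon)^2$, so $U_u\le2\varepsilon$. ∎

**Lemma A.2** (Localization). *Let $w:[0,K]\to[0,1]$ be continuous and nonincreasing, let $\theta>0$, and draw cells with margin $0<\eta\le1/3$. Let $Y$ maximize $\hat{\mathcal S}_{w,\theta}$ among paths from $\mathbf x$ that move only blocks in cells. Then every fixed path $X$ from $\mathbf x$ satisfies*

$$\mathbb E\,\mathcal S_{w,\theta}(Y)\ \ge\ \mathcal S_{w\chi,\ \theta+192\Lambda K/\eta^2}(X),\qquad \chi(s)=1-\eta\big(\tfrac32+\tfrac sK\big).$$

*Proof.* Write $A_v=\int_0^K\|\dot X_v\|^2$.

*The surrogate.* Express $F(\mathbf y)-F(\mathbf x)$ and each $F(\mathbf y_{C_j},\mathbf x_{-C_j})-F(\mathbf x)$ as integrals along segments. By Assumption 2, the first differs from the sum of the others by at most

$$\frac12\sum_{u,v\text{ in different cells}}\beta_{uv}\|y_u-x_u\|\|y_v-x_v\|\le\frac12\sum_vb_v\|y_v-x_v\|^2 .$$

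Thus $F\le\hat F\le F+\sum_vb_v\|y_v-x_v\|^2$.

By integration by parts, the first term of the score is the integral of $F(\mathbf x)-F(X(s))$ against a positive measure of mass $w(0)\le1$. Since $\hat F$ is continuous and bounded below, a maximizer $Y$ exists by weak compactness in $H^1$. Moreover, every admissible path $Z$ satisfies

$$\mathcal S_{w,\theta}(Y)\ge\hat{\mathcal S}_{w,\theta}(Y)\ge\hat{\mathcal S}_{w,\theta}(Z)\ge\mathcal S_{w,\theta}(Z)-K\sum_vb_v\int\|\dot Z_v\|^2.\tag{5}$$

If $u,v$ lie in different cells, then $D_{uv}>\eta$. Markov's inequality gives $\mathbb Eb_v\le128\Lambda/\eta^2$.

*Freezing.* Draw an independent $W$ uniformly from $[1,2]$. Let $t_v$ be $K(U_v/\eta-W)$ clipped to $[0,K]$, and put $Z_v(s)=X_v(\min\{s,t_v\})$. Blocks outside the cells have $t_v=0$, so $Z$ is admissible. Also $\int\|\dot Z_v\|^2\le A_v$. For $0<s<K$, we have $\Pr(t_v>s)=\chi(s)$ for every $v$. Now

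$$\frac d{ds}F(Z(s))=\sum_v\mathbb 1\{s<t_v\}\langle\nabla_vF(Z(s)),\dot X_v(s)\rangle .$$

If we replace $\nabla_vF(Z(s))$ by $\nabla_vF(X(s))$, the expectation of the right side becomes exactly $\chi(s)\frac d{ds}F(X(s))$.

For $s<t_v$ we have $Z_v(s)=X_v(s)$. So Assumption 2 bounds the integrated error of this replacement by

$$\sum_{u,v}\beta_{uv}\iint_{t_u<s'<s<t_v}\|\dot X_u(s')\|\|\dot X_v(s)\|\,ds'\,ds .$$

By $ab\le(a^2+b^2)/2$, this is at most

$$\frac12\sum_{u,v}\beta_{uv}\int\|\dot X_v(s)\|^2\,|t_u-t_v|\,\mathbb 1\{s\text{ lies between }t_u\text{ and }t_v\}\,ds .$$

We have $|t_u-t_v|\le KD_{uv}/\eta$. Given the Poisson processes, the indicator has probability at most $D_{uv}/\eta$. The expected error is therefore at most $(64\Lambda K/\eta^2)\sum_vA_v$. Combining this with (5) proves the lemma. ∎

*Proof of Theorem 4.1.* Fix one maximizer for each interval, starting point and configuration of cells. There are finitely many configurations, so all iterates take finitely many values.

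For a level-$l$ interval $I$, let $V_I(\mathbf x)$ be the expected score $\mathcal S_{w_l,\theta_l}$ of the path chosen by $\mathrm{Step}(I,\mathbf x)$. Let $\mathrm{Out}(I,\mathbf x)$ be the result of running iterations $l+1,\dots,l^*$ of line 3 from $(I,\mathbf x)$. We prove by downward induction that

$$V_I(\mathbf x)\ge\frac{K_l}{40}\,\mathbb E\|\nabla F(\mathrm{Out}(I,\mathbf x))\|^2.\tag{6}$$

The parameters satisfy $192\Lambda K_l/\eta_l^2=\theta_{l+1}-\theta_l$. So Lemma A.2 gives $V_I(\mathbf x)\ge\mathcal S_{w_{l+1},\theta_{l+1}}(X)$ for every path $X$ on $I$ from $\mathbf x$.

For $l=l^*$, let $X$ have constant velocity $-\nabla F(\mathbf x)/10$. Since $K_l\le1/L$, we have $-\frac d{ds}F(X(s))\ge0.09\|\nabla F(\mathbf x)\|^2$. The score is at least $(0.045-0.02)K_l\|\nabla F(\mathbf x)\|^2$, which is (6).

For $l<l^*$, let $X$ concatenate the paths of eight successive steps on $I_1,\dots,I_8$. Call their starting points $\mathbf x^1=\mathbf x,\dots,\mathbf x^8$. Scores add over intervals, so averaging over $X$ gives $V_I(\mathbf x)\ge\sum_i\mathbb EV_{I_i}(\mathbf x^i)$. Since $\mathrm{Out}(I,\mathbf x)$ is distributed as $\mathrm{Out}(I_i,\mathbf x^i)$ for uniform $i$, (6) follows.

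At level zero, $V_I(\mathbf x)\le F(\mathbf x)-\mathbb EF(\mathrm{Step}(I,\mathbf x))$. Averaging (6) over the $R$ values of $t$ and telescoping gives $\mathbb E\|\nabla F(\hat{\mathbf x})\|^2\le40\Delta/(K_0R)$. ∎

## B. Proof of Theorem 4.2

We first show that a pointer problem needs many rounds. We then encode it in a smooth function, and spread that function over a well-connected distribution of chunks that no worker covers.

### B.1. A pointer problem

There are $m\ge2$ players and a tree of depth $T$. The children of a node at depth $t$ are indexed by $[N_t]^m$. For $j\in[m]$, a table $G_j$ assigns a value in $[N_t]$ to each internal node of depth $t$. The successor $\sigma^+$ of a node $\sigma$ is its child $(G_1(\sigma),\dots,G_m(\sigma))$. Following successors from the root gives the *true path* $\sigma_0,\dots,\sigma_T$.

Player $j$ sees every table except $G_j$. In each round the players broadcast simultaneously. The leaf $\sigma_T$ must be named from the messages alone.

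**Lemma B.1.** *For all $m,R$ there is $C$ such that the following holds for every integer $B\ge2$. There are a tree of depth $R+1$ with all $N_t\le B^C$, and a number $\delta\in[B^{-C},1]$, such that for every $n\ge1$, any deterministic $R$-round protocol with $Bn$-bit messages solves all of $n$ independent uniform instances with probability at most $2^{-\delta n}$.*

*Proof.* For $R=0$ take $N_0=2$ and $\delta=1$. For $R\ge1$, take the tree and exponent $\delta'$ given for $(R-1,2B)$. Put $k=\lceil8mB/\delta'\rceil$. Attach copies of that tree to the children of a new root with $N_0=64mk^2$.

Suppose a protocol succeeds with probability $\rho$. Draw the tables below the $n$ roots once. For each $j$, draw $k$ independent uniform vectors $a_j^1,\dots,a_j^k\in[N_0]^n$. For each $(i_1,\dots,i_m)\in[k]^m$, run the protocol with $a_j^{i_j}$ as the root values of $G_j$. Apply Jensen's inequality once for each $j$ and once for the lower tables. It shows that all $k^m$ runs succeed with probability at least $\rho^{k^m}$.

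Call an instance *clean* if, for every $j$, its $k$ root values are distinct. Instances fail to be clean independently, each with probability at most $1/64$. So more than half of them fail with probability at most $2^n64^{-n/2}=4^{-n}$.

Fix root values for which at least half are clean. In the clean instances, the runs enter $n'\ge nk^m/2$ distinct subtrees. Fix the tables of all other subtrees.

Player $j$'s first message does not depend on $i_j$. The first messages of all runs are therefore specified by $mBnk^{m-1}$ bits. For each value of these bits, the remaining rounds of all runs form an $(R-1)$-round protocol for the $n'$ subtrees. Its messages have $Bnk^m\le2Bn'$ bits. By induction and a union bound, all runs succeed with probability at most

$$2^{mBnk^{m-1}-\delta'nk^m/2}\le4^{-n}.$$

Hence $\rho^{k^m}\le2\cdot4^{-n}\le2^{-n}$, and we take $\delta=k^{-m}$. Both $N_0$ and $1/\delta$ are polynomial in $B$. ∎

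### B.2. A smooth encoding

Let $\mu$ be a probability vector on the chunks. Let $Z_1,\dots,Z_m$ be sets of chunks with $\mu(Z_j)\ge1/3$. A *register* is a group of coordinates, and $\nabla_k$ denotes the gradient in register $k$.

**Lemma B.2.** *There are a universal $\delta_0\in(0,1)$ and a number $1\le\ell=O(\log m)$ such that every pointer instance has functions $g_v(z)=\frac12\|z\|^2+r_v(z)$ with the following properties.*

1. *$r_v$ depends only on the tables $G_j$ with $v\in Z_j$, and $|r_v|\le\ell T$.*
2. *$\|\nabla_kr_v\|\le\ell$ and $\|\nabla_kr_v(z)-\nabla_kr_v(z')\|\le\sum_{k'}\ell_{kk'}\|z_{k'}-z'_{k'}\|$, where $(\ell_{kk'})$ is symmetric and nonnegative with row sums at most $\ell$.*
3. *Let $g=\sum_v\mu_vg_v$. If $\|\nabla_kg(z)\|\le\delta_0$ for all $k$, then $\sigma_T$ can be read from $z$ without the tables.*
4. *For fixed $m$ and $T$, the dimension is polylogarithmic in the size of the tree.*

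*Proof.* **Codewords.** To each pair $(\sigma,s)$, where $\sigma$ is an internal node of depth $t$ and $s\in[N_t]$, assign a nonnegative unit vector $e_{\sigma,s}$. We require distinct vectors to have inner product at most $3/4$. Logarithmic dimension suffices: take a binary code of relative distance $1/4$, append to each word its complement, and normalize.

Put $u_{\sigma,s}=(\sqrt{1-1/m},\,e_{\sigma,s}/\sqrt m)$ and $h=\lceil\log_2(16m)\rceil$. For the child $\tau=(s_1,\dots,s_m)$ of $\sigma$, define

$$c_i(\tau)=(u_{\sigma,s_1}\otimes\cdots\otimes u_{\sigma,s_m})^{\otimes2^i},\qquad0\le i\le h .$$

Every $c_0(\tau)$ has inner product $(1-1/m)^{m/2}\ge1/2$ with the fixed vector $b=(1,0)^{\otimes m}$. At the top level, distinct nodes satisfy

$$0\le\langle c_h(\tau),c_h(\tau')\rangle\le\big(1-\tfrac1{4m}\big)^{16m}<0.1 .$$

**Checks.** Let $\Pi_{j,i}(\sigma)$ project each of the $2^i$ tensor factors belonging to $j$ onto $u_{\sigma,G_j(\sigma)}$, leaving the other factors unchanged. These projectors commute, and their product over $j$ projects onto $c=c_i(\sigma^+)$. Put

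$$Q_{v,i}(\sigma)=I-\prod_{j:\,v\in Z_j}\Pi_{j,i}(\sigma).$$

Every joint eigenspace orthogonal to $c$ is annihilated by some $\Pi_{j,i}(\sigma)$. Hence $\bar Q=\sum_v\mu_vQ_{v,i}(\sigma)$ satisfies

$$\bar Qc=0,\qquad\bar Q\succeq\tfrac13(I-cc^\top).\tag{7}$$

Let $\iota_v(\sigma)=1$ if the path from the root to $\sigma$ contradicts some $G_j$ with $v\in Z_j$, and let $\iota_v(\sigma)=0$ otherwise. Its $\mu$-average is zero on the true path and at least $1/3$ elsewhere.

**Gates.** Fix a smooth nondecreasing $\psi$ that equals $0$ below $0.05$ and $1$ above $0.1$. Fix a smooth $\phi$ with bounded second derivative such that $0\le\phi\le4$, $0\le\phi'\le1$, and $\phi'=1$ on $[-1,1]$. For a unit vector $c$, set

$$\Gamma_c(y)=\psi\big(\langle c,y\rangle-0.8\|y\|\big).$$

Write $\Gamma_\tau=\Gamma_{c_h(\tau)}$, and let $\Gamma_{\sigma_0}\equiv1$.

On the support of $\Gamma_c$ we have $\langle c,y\rangle\ge1/4$, so its first two derivatives are universally bounded. It is nondecreasing in the direction $c$. Gates of distinct non-root nodes have disjoint supports, because $\|c_h(\tau)+c_h(\tau')\|<1.6$.

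**The function.** Stage $t\in[T]$ has registers $z_{t,0},\dots,z_{t,h}$ and $y_t$. Put $w_{t,i}=z_{t,i}/\sqrt{1+\|z_{t,i}\|^2}$. Let $b_{t,0}=b$, and let $b_{t,i}=w_{t,i-1}^{\otimes2}$ for $i\ge1$. Write $w^-=\max(-w,0)$ coordinatewise, and $|\sigma|$ for the depth of $\sigma$. For a large universal constant $P$, define

$$\begin{aligned}r_v=\sum_{t=1}^T\Big[&\sum_{i=0}^h\Big(P\|w_{t,i}^-\|^2-8\langle w_{t,i},b_{t,i}\rangle\Big)-\sum_{|\tau|=t}\Gamma_\tau(w_{t,h})\,\phi\big(\langle c_h(\tau),y_t\rangle\big)\\&+\sum_{|\sigma|=t-1}\Gamma_\sigma(y_{t-1})\,M_{v,\sigma}\Big],\end{aligned}$$

$$M_{v,\sigma}=P\sum_{i=0}^h\Big(\|Q_{v,i}(\sigma)\,w_{|\sigma|+1,i}\|^2+3\iota_v(\sigma)-1\Big).$$

The map $z\mapsto w$ takes values in the unit ball and has bounded first and second derivatives. Near any point, each sum over nodes has at most one nonzero term. Locally, each stage is therefore a sum of $O(h)$ terms. Each term involves at most two registers, and its value, gradient and gradient Lipschitz constant are universally bounded. This gives properties 1 and 2. Property 4 follows from the dimensions of the codewords.

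Note that $\bar M_\sigma=\sum_v\mu_vM_{v,\sigma}$ is nonpositive on the true path and nonnegative elsewhere.

For property 3, we show by induction that $\Gamma_{\sigma_t}(y_t)=1$. Assume this for $t-1$. Below, $o(1)$ means $O(P^{-1/2}+\delta_0)$. All implied constants are universal and independent of $P$.

**The tensor registers.** Fix $i$, and write $z=z_{t,i}$, $w=w_{t,i}$, $c=c_i(\sigma_t)$ and $\alpha_i=\langle w,c\rangle$. By the induction hypothesis,

$$\nabla_zg=z+J\big(P\nabla N(w)+f\big),\qquad N(w)=w^\top\bar Qw+\|w^-\|^2 .$$

Here $J$ is the symmetric Jacobian of $z\mapsto w$. The vector $f=O(1)$ is the $w$-gradient of the terms without the factor $P$.

We have $Jz=w/(1+\|z\|^2)$ and $\langle\nabla N(w),w\rangle=2N(w)\ge0$. Taking the inner product of $\nabla_zg$ with $z$ gives $\|z\|=O(1)$. Hence $\|J^{-1}\|=O(1)$, and

$$\frac w{(1-\|w\|^2)^2}+P\nabla N(w)+f=O(\delta_0).\tag{8}$$

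The inner product of (8) with $w$ gives $N(w)=O(1/P)$. Since $c$ is nonnegative, $\alpha_i\ge-\|w^-\|$. Together with (7), this puts $w$ within $o(1)$ of the ray $\mathbb R_+c$, for every $i$.

Next take the inner product of (8) with $c$. We have $\langle\nabla N(w),c\rangle=-2\langle w^-,c\rangle\le0$. Also, $-\langle f,c\rangle$ equals $8\langle b_{t,i},c\rangle$ plus a contribution from the next register:

- For $i<h$, the contribution is $8\langle w_{t,i+1},c\otimes w+w\otimes c\rangle$. It is at least $-o(1)$, because both registers are near their rays.
- For $i=h$, only the gate $\Gamma_{\sigma_t}$ can be active near the ray, so the contribution is nonnegative.

Thus

$$\frac{\alpha_i}{(1-\|w\|^2)^2}\ge8\langle b_{t,i},c\rangle-o(1).$$

Here $\langle b_{t,0},c\rangle\ge1/2$, and $\langle b_{t,i},c\rangle=\alpha_{i-1}^2$ for $i\ge1$. Since $0.6/(1-0.36)^2<1.5<8\cdot0.36$, induction on $i$ gives $\alpha_i\ge0.6$ once $P$ is large and $\delta_0$ is small. The argument of $\psi$ in $\Gamma_{\sigma_t}(w_{t,h})$ is then at least $0.12-o(1)$, so this gate equals $1$.

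**The label register.** Write $y=y_t$ and $c=c_h(\sigma_t)$. We now have

$$\nabla_yg=y-\phi'(\langle c,y\rangle)\,c+\sum_{|\tau|=t}\bar M_\tau\nabla\Gamma_\tau(y),$$

where the sum is absent for $t=T$. If $y$ were in the support of $\Gamma_\tau$ for some $\tau\ne\sigma_t$, then $\langle\nabla_yg,c_h(\tau)\rangle\ge0.25-0.1>\delta_0$. So only the true gate can contribute, and

$$\nabla_yg=y-\phi'(\langle c,y\rangle)\,c-\vartheta\big(c-0.8\,y/\|y\|\big),\qquad\vartheta\ge0,\tag{9}$$

with the last term absent at $y=0$.

The component of (9) orthogonal to $c$ gives $\|y-\langle c,y\rangle c\|\le\delta_0$. The component along $c$ gives $\langle c,y\rangle-\phi'(\langle c,y\rangle)\ge-\delta_0$, so $\langle c,y\rangle\ge1-\delta_0$. Hence $\Gamma_{\sigma_t}(y)=1$, completing the induction.

Finally, $\sigma_T$ is the unique leaf whose gate is nonzero at $y_T$. ∎

### B.3. Spreading the instance over the chunks

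For a unit vector $a\ge0$, write $\mu_v=a_v^2$ and $\mathcal E_a(f)=\frac12\sum_{u,v}\beta_{uv}a_ua_v\|f_u-f_v\|^2$.

**Lemma B.3.** *Let $L\ge3\bar\beta$ and $0<\kappa\le\bar\beta$. Suppose that $\mathcal E_a(f)\ge\kappa\operatorname{Var}_\mu(f)$ for all $f$. Suppose also that each worker's set is disjoint from one of $m\ge2$ sets $Z_j$ with $\mu(Z_j)\ge1/3$. Then every $\epsilon$-accurate protocol has*

$$R+1=\Omega\Big(\frac{\kappa\Delta}{\epsilon^2\log^3m}\Big).$$

*Proof.* Take the tree of Lemma B.1, with $T=R+1$ and $B$ large, and the functions of Lemma B.2. Ignore blocks with $a_v=0$. For the others, write $x_v=\varrho_vz_v$, where $\varrho_v^2=a_v^2+a_v\sum_u\beta_{uv}a_u/\bar\beta$. With $c_1=\delta_0/5$ and $\zeta=c_1\kappa/\ell^2$, define

$$F(\mathbf x)=\tfrac12\mathcal E_a(z)+\zeta\sum_v\mu_vg_v(z_v).$$

In the variables $\mathbf x$, the Hessian of the first term has diagonal blocks of norm at most $\bar\beta$ and off-diagonal blocks of norm at most $\beta_{uv}$. The second term is separable, with smoothness at most $\zeta(1+\ell)\le\bar\beta$. So $F$ is $3\bar\beta$-smooth and satisfies Assumption 2. Its gap is at most $2\zeta\ell T$.

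Expanding $\mathcal E_a$ shows that every direction $\xi$ in the variables $z$ satisfies

$$\sum_v\varrho_v^2\|\xi_v\|^2\le2\sum_v\mu_v\|\xi_v\|^2+\mathcal E_a(\xi)/\bar\beta.\tag{10}$$

Suppose $\|\nabla F(\mathbf x)\|\le\epsilon_0:=c_1\zeta$. Put $\bar z=\sum_v\mu_vz_v$ and fix a register $k$. Differentiate $F$ in the direction $\xi_v=z_{v,k}-\bar z_k$ in that register. By (10), property 2 and the variance hypothesis,

$$\mathcal E_a(\xi)\le(\zeta\ell+2\epsilon_0)\sqrt{\mathcal E_a(\xi)/\kappa}.$$

So every register has $\mu$-standard deviation at most $(\zeta\ell+2\epsilon_0)/\kappa$.

Differentiating in directions that are constant in $v$ gives $\zeta\|\sum_v\mu_v\nabla_kg_v(z_v)\|\le2\epsilon_0$. By property 2 again,

$$\|\nabla_kg(\bar z)\|\le\frac{2\epsilon_0}\zeta+\frac{\ell(\zeta\ell+2\epsilon_0)}\kappa\le5c_1=\delta_0 .$$

Thus every $\epsilon_0$-stationary point reveals $\sigma_T$.

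Replace $F$ by $s^2F(\cdot/s)$ with $s=2\epsilon/\epsilon_0$. This preserves all smoothness and interaction constants. The gap becomes $O(\epsilon^2\ell^3T/\kappa)$. If the lemma failed, this would be at most $\Delta$. By Markov's inequality, the protocol would then find $\sigma_T$ with probability at least $3/4$ on every pointer instance.

Player $j$ can simulate every worker whose set is disjoint from $Z_j$. Run $O(\log B)$ independent copies in parallel and take the most frequent answer, making the error smaller than $B^{-C}/2$. The dimension $d$ is polylogarithmic in $B$, so each player sends at most $B$ bits per round when $B$ is large. Fixing the coins now contradicts Lemma B.1 with $n=1$, because $1-2^{-\delta}\ge\delta/2$. ∎

### B.4. Choosing the distribution

*Proof of Theorem 4.2.* Assume $\lambda(2q)>0$, and let $\kappa=\lambda(2q)/(100\ln p)$. Then $\kappa\le\lambda(1)\le\bar\beta$. Among nonnegative unit vectors, let $a$ minimize

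$$\mathcal E(a)-\kappa\sum_va_v^2\ln a_v^2 .$$

Comparison with the constant vector gives $\mathcal E(a)\le\kappa\ln p$.

For $f$ with $\mu$-mean zero and small $t$, consider the two unit vectors $a\sqrt{1\pm tf}$. The average of their objective values exceeds that of $a$ by

$$\tfrac{t^2}4\,\mathcal E_a(f)-\tfrac{\kappa t^2}2\operatorname{Var}_\mu(f)+O(t^4).$$

Minimality gives $\mathcal E_a(f)\ge2\kappa\operatorname{Var}_\mu(f)$.

Next let $f=\max(a-1/\sqrt{2q},0)$. It has at most $2q$ nonzero entries, so

$$\lambda(2q)\|f\|^2\le\mathcal E(f)\le\mathcal E(a)\le\lambda(2q)/100 .$$

Every set $S$ with $|S|\le q$ therefore satisfies $\sqrt{\mu(S)}\le0.1+1/\sqrt2$, which gives $\mu(S)<2/3$. Lemma B.3 with $m=p$ and $Z_j=[p]\setminus S_j$ proves the first claim.

For the ring, take $\mu$ uniform on $3q$ consecutive chunks. The spectral gap of a path allows $\kappa=\beta/(9q^2)$. Let $Z_1$ and $Z_2$ be the two outer thirds. Since $p\ge4q$, no window of $q$ consecutive chunks meets both. Lemma B.3 with $m=2$ proves the second claim. ∎

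## C. Proof of Theorem 4.3

Let $T=(2q+1)(R+1)$, and draw $c_1,\dots,c_T$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. Place a register $y_k\in\mathbb R^n$ in block $k\bmod p$. With the gates of Appendix B.2 and $\Gamma_{c_0}\equiv1$, set

$$g(y)=\sum_{k=1}^T\Big[\tfrac12\|y_k\|^2-\Gamma_{c_{k-1}}(y_{k-1})\,\phi(\langle c_k,y_k\rangle)\Big].$$

This function is $O(1)$-smooth, couples only adjacent blocks, and has gap at most $4T$. If $\Gamma_{c_{k-1}}(y_{k-1})=1$, then $\nabla_{y_k}g$ has the form (9). By induction, $\|\nabla g(y)\|\le\delta_0$ implies $\Gamma_{c_T}(y_T)=1$.

Call the $k$th product *link $k$*. A worker's chunks touch at most $2q$ edges of the ring, so it lacks at least one of any $2q+1$ consecutive links. For round $t=0,\dots,R-1$ and worker $j$, let $k_{t,j}$ be the first index above $t(2q+1)$ whose link the worker lacks. Then $k_{t,j}\le(t+1)(2q+1)$.

Consider a modified run in which, during round $t$, worker $j$'s oracle replaces all links of index at least $k_{t,j}$ by zero. By induction on $t$, that worker's queries depend only on the coins and on $c_k$ for $k<k_{t,j}$. The output is independent of $c_T$.

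A replaced link that the worker stores has index $k>k_{t,j}$. It vanishes near the query unless $\langle c_{k-1},y_{k-1}\rangle>0.8\|y_{k-1}\|$. Since $c_{k-1}$ is independent of the query, Hoeffding's inequality bounds this probability by $e^{-0.32n}$. The same bound applies to the last gate at the output.

There are only polynomially many queries in $n$. So for large $n$, with probability at least $1/2$, the true and modified runs coincide and the output has $\|\nabla g\|>\delta_0$.

Multiply $g$ by a small constant times $\beta$, so that it is $\beta$-smooth. Then rescale as in Lemma B.3, so that the gradient threshold becomes $2\epsilon$. Assumption 2 holds, and the gap is $O(T\epsilon^2/\beta)$. For some choice of $c_1,\dots,c_T$, the output has $\mathbb E\|\nabla F\|^2\ge2\epsilon^2$. If the protocol is $\epsilon$-accurate, this gap must exceed $\Delta$. Hence $R+1=\Omega(\beta\Delta/(q\epsilon^2))$. ∎
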